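# Exactly Optimal CPU Scheduling for Computation-intensive Status Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A processor that produces status updates can trade freshness against power by sleeping and by scaling its clock. Zhou, Zhang, Yang and Yates posed the problem of minimizing the age of information (AoI) of such a processor under an average power budget. Their stationarity theorem gives a randomized policy that is asymptotically optimal. We solve the problem exactly in their model, which has i.i.d. bounded task sizes, either predictable or unpredictable, and an interval of speeds. For every budget, one deterministic Lipschitz policy is optimal among all causal policies from every initial state. Every optimal policy agrees with it in long-run mean square. The optimal value function is convex, even under speed limits, which removes the hypothesis of the known structural results. On an explicit parameter range containing the optimum, value iteration converges, up to additive constants, with factor $1/(\alpha+1)<1/2$, where $\alpha\in(1,2]$ is the velocity saturation constant. The results extend, with factor $\kappa$, to positive decreasing $C^2$ energy functions with $0<(\varepsilon')^2\le2\kappa\varepsilon\varepsilon''$ and $\kappa<1$. The main theorem fails for each $\kappa\ge1$.

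**Index Terms:** Age of information, CPU scheduling, constrained semi-Markov decision process.

## I. Introduction

### A. Background

The age of information [2] is the time since the freshest delivered update was generated. When each update requires computation, the age depends on when the processor starts a task and how fast it runs. Both choices also determine the power consumed.

Zhou *et al.* [1] formulated this tradeoff as a constrained semi-Markov decision process (SMDP), for both predictable task size (PTS) and unpredictable task size (UTS). Their work leaves three questions open.

First, their Theorem 1 gives only an asymptotically optimal stationary randomized policy. Their Theorem 2 points to a deterministic minimizer of the Lagrangian, but they do not show that such a minimizer can meet the budget without loss. In constrained problems this often requires randomization [13].

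Second, their Theorem 3 asserts convergence of value iteration without an explicit rate. The proofs of their Theorems 2 and 3 also need any two next-state distributions to overlap. These distributions have finitely many atoms, whose locations move with the speeds. Two constant speeds with an irrational ratio give disjoint supports, so another argument is needed.

Third, their monotonicity results assume a convex value function. They report numerically that convexity can fail under speed limits [1, Fig. 4].

### B. Contributions

One observation answers all three questions. The cost is nonconvex because it contains the product of the age at the start of a task and the service time of that task. However, it never pays to start a task before the age reaches a level $u_0$ at which $u_0^2/2$ balances the priced energy of a task. Beyond that level, the optimal mean service time responds to the age with slope at most $\kappa<1$ in magnitude. This restores convexity and makes the Bellman operator contract derivatives.

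Under the curvature condition of Assumption 1, which the model of [1] satisfies with $\kappa=1/(\alpha+1)$, we obtain the following for both PTS and UTS.

- *Exact Optimality:* A deterministic Lipschitz policy with water-filling waits is optimal from every initial state, and is unique in long-run mean square (Theorem 1).
- *Convexity:* The optimality equation has a unique solution up to a constant, and it is convex (Theorem 2). The structural results of [1] therefore need no extra hypothesis.
- *Convergence Rates:* For all parameters above an explicit lower bound on the optimum, value iteration converges with factor $\kappa$, whatever the task size distribution (Theorem 3). A mixture of two lookup tables with cell width $h$ meets the budget and loses only $O(h^2)$ (Corollary 2).
- *Sharpness:* The condition $\kappa<1$ cannot be relaxed, and the one-step contraction factor $1/(\alpha+1)$ cannot be lowered (Proposition 4).

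## II. Related Work

### A. Age of Information

Yates [3] showed that waiting before an update can reduce the age. Sun *et al.* [4] proved that a stationary deterministic waiting policy is optimal, and that it is water-filling for i.i.d. service times. Their proof uses the fact that actions do not affect service times.

Arafa and Ulukus [5] let energy control the delays in an offline, finite-horizon problem. Sudarsanan *et al.* [6] study the age–power tradeoff with adaptive block lengths, and Ramani *et al.* [7] optimize the service rates of processing steps under a power budget. Li *et al.* [8] recently derived optimality equations for joint sampling and preemption. *To our knowledge, the exact optimality theorem of [4] has not been extended to random tasks whose service times are controlled under a power budget.*

### B. CPU Scheduling

Speed scaling under deadlines goes back to Yao *et al.* [9]. Lorch and Smith [10] showed that a task of unknown size should be accelerated as it runs. The closest work to ours is [1]. We take from it the model, the common description of PTS and UTS, the average-cost transformation, the first-order conditions and the water-filling form of the wait. The derivation of speed monotonicity from convexity is also due to [1].

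### C. Constrained Decision Processes

Occupation measure methods give a stationary randomized policy that is optimal together with a suitably chosen initial distribution [11], [12]. Deterministic policies suffice in atomless discounted models [14], but the transitions here are purely atomic. *These results do not give a continuous deterministic policy that is optimal from every state.* Our proofs use Topkis's lattice comparison method [15] and the coupling argument for maps that contract on average [16]. Both are written out below.

## III. System Model

*Notation:* We write $[b]=\{1,\dots,b\}$ and $[x]^+=\max(x,0)$. The least Lipschitz constant of a function $R$ on $[0,\infty)$ is $\operatorname{Lip}(R)\in[0,\infty]$.

### A. Update Task Demand Model

Updates are generated at will and processed one at a time. Task $n$ has $X_n\in[b]$ batches. The sizes are i.i.d., with $f(x)=\Pr[X=x]$, $\overline F(x)=\Pr[X\ge x]$ and mean $\mu$. The scheduler learns $X_n$ when the task starts (PTS) or when it ends (UTS).

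### B. CPU Speed and Power

A batch can be executed in any time $\tau\in I=[\tau_{\min},\tau_{\max}]$, where $0<\tau_{\min}<\tau_{\max}<\infty$. It then uses energy $\varepsilon(\tau)$.

**Assumption 1.** *On $I$, the function $\varepsilon$ is $C^2$, $\varepsilon>0$, $\varepsilon'<0$, and for some $\kappa\in(0,1)$,*
$$\varepsilon'(\tau)^2\le2\kappa\,\varepsilon(\tau)\,\varepsilon''(\tau).\tag{1}$$

The power law $\varepsilon(\tau)=\tau^{-2/(\alpha-1)}$ of [1] satisfies (1) with equality for $\kappa=1/(\alpha+1)$.

The same $\kappa$ works if one keeps the threshold voltage that [1] neglects. In that case $\varepsilon\propto V^2$ and $\tau\propto V/(V-V_{\rm th})^\alpha$. With $a=V^{1-\alpha}$, we have $\tau\propto a(1-V_{\rm th}a^{1/(\alpha-1)})^{-\alpha}$, which is increasing and convex in $a$ by the binomial series. Hence $a\propto\varepsilon^{-(\alpha-1)/2}$ is concave in $\tau$, which is (1).

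### C. CPU Scheduling Decisions

After task $n-1$ ends, the scheduler chooses a wait $Z_n\ge0$ and a vector $\boldsymbol\tau_n\in I^b$. In UTS, batch $x$ takes time $\tau_x$. In PTS, each batch of a size-$x$ task takes time $\tau_x$. The latter restriction loses nothing, since equalizing batch times preserves the service time and does not increase the energy [1, Lemma 1].

The service time of a size-$x$ task and the weight of coordinate $x$ are
$$L(x;\boldsymbol\tau)=\begin{cases}x\tau_x,&\text{(PTS)}\\ \sum_{k\le x}\tau_k,&\text{(UTS)}\end{cases}\qquad w_x=\begin{cases}xf(x),&\text{(PTS)}\\ \overline F(x),&\text{(UTS).}\end{cases}$$
Coordinates with $w_x=0$ are never used, and we discard them. In both cases $\sum_xw_x=\mu$, and the mean service time and energy are
$$\bar L(\boldsymbol\tau)=\sum_xw_x\tau_x,\qquad\bar W(\boldsymbol\tau)=\sum_xw_x\varepsilon(\tau_x).$$
We use the norm $\|\boldsymbol\tau\|=\sum_xw_x|\tau_x|$. It satisfies $\mathbb E|L(X;\boldsymbol\tau)-L(X;\boldsymbol\sigma)|\le\|\boldsymbol\tau-\boldsymbol\sigma\|$.

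### D. Age of Information

The state $Y_n\in\mathcal Y=[\tau_{\min},b\tau_{\max}]$ is the previous service time, so $Y_{n+1}=L(X_n;\boldsymbol\tau_n)$. Task $n$ starts at age $U_n=Y_n+Z_n$. With $T_N=\sum_{n\le N}\mathbb E[U_n]$, the average AoI and power of a policy $\pi$ are
$$\Delta(\pi)=\limsup_{N\to\infty}\frac{\sum_{n\le N}\mathbb E[U_n\bar L(\boldsymbol\tau_n)+U_n^2/2]}{T_N},\qquad P(\pi)=\limsup_{N\to\infty}\frac{\sum_{n\le N}\mathbb E[\bar W(\boldsymbol\tau_n)]}{T_N}.$$

### E. Problem Formulation

Let $\Pi$ be the set of causal policies with $\mathbb E[U_n^2]<\infty$ for all $n$. Such a policy may randomize and may use the whole past, but $X_n$ is independent of the past and of $(Z_n,\boldsymbol\tau_n)$. Given the initial state $Y_1$ and a budget $\bar P>0$, the problem of [1] is
$$\gamma^*=\inf\{\Delta(\pi):\pi\in\Pi,\ P(\pi)\le\bar P\}.\tag{2}$$

**Theorem 1 (Exact Stationarity).** *Let Assumption 1 hold. For PTS or UTS, any $f$ and any $\bar P>0$, there are a threshold $\hat y\ge0$ and a stationary deterministic policy $\pi^*=(z^*,\boldsymbol\tau^*)$ with*
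$$z^*(y)=[\hat y-y]^+,\qquad\|\boldsymbol\tau^*(y)-\boldsymbol\tau^*(y')\|\le2\kappa\,|\max(y,\hat y)-\max(y',\hat y)|,\tag{3}$$
*such that the following hold.*

*(a) From every initial state, $P(\pi^*)\le\bar P$ and $\Delta(\pi^*)=\gamma^*$. The value $\gamma^*$ does not depend on the initial state.*

*(b) Every policy in $\Pi$ that is optimal for Problem (2) satisfies*
$$\lim_{N\to\infty}\frac1N\sum_{n\le N}\mathbb E\Big[|Z_n-z^*(Y_n)|^2+\|\boldsymbol\tau_n-\boldsymbol\tau^*(Y_n)\|^2\Big]=0.\tag{4}$$

*Proof:* See Appendix D. ∎

## IV. Average-Cost Transformation

*Dinkelbach's Transformation:* As in [1], introduce a Dinkelbach variable $\gamma$ and a dual variable $\lambda\ge0$. With $\theta=\gamma+\lambda\bar P$ and $u=y+z$, the cost of an epoch is
$$G(u,\boldsymbol\tau)=u\bar L(\boldsymbol\tau)+\tfrac12u^2+\lambda\bar W(\boldsymbol\tau)-\theta u.$$
Define
$$\theta_0=\theta_0(\lambda)=\min_{\tau\in I}\Big\{\mu\tau+\sqrt{2\lambda\mu\,\varepsilon(\tau)}\Big\}.\tag{5}$$
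Minimizing over each coordinate and applying the AM–GM inequality gives
$$G(u,\boldsymbol\tau)\ge(\theta_0-\theta)u.\tag{6}$$
Dinkelbach's method seeks the $\theta$ at which the optimal average cost is zero. By (6), only $\theta\ge\theta_0$ needs to be considered.

*Value Function:* For a real function $R$ bounded below on $\mathcal Y$, and for $u,y\ge0$, let
$$Q_R(u,\boldsymbol\tau)=G(u,\boldsymbol\tau)+\mathbb E[R(L(X;\boldsymbol\tau))],\qquad V_R(u)=\inf_{\boldsymbol\tau}Q_R(u,\boldsymbol\tau),\qquad\mathbb TR(y)=\inf_{u\ge y}V_R(u).$$
Let $\mathcal R$ be the set of convex, nondecreasing $C^1$ functions on $[0,\infty)$.

**Theorem 2 (Convexity).** *Let Assumption 1 hold, and let $\lambda\ge0$ and $\theta\ge\theta_0(\lambda)$.*

*(a) There are $\rho\in\mathbb R$ and $R^*\in\mathcal R$ with $R^*(0)=0$ and*
$$\rho+R^*=\mathbb TR^*.\tag{7}$$
*Any bounded solution of (7) on $\mathcal Y$ has the same $\rho$ and differs from $R^*$ by a constant.*

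*(b) For some $\hat y\in[0,\theta]$, the function $R^*$ vanishes on $[0,\hat y]$, and*
$$1-\kappa\le\frac{(R^*)'(y')-(R^*)'(y)}{y'-y}\le1\qquad\text{for }\hat y\le y<y'.$$

*(c) At each $y\in\mathcal Y$, the minimizing action in (7) is unique. The resulting policy satisfies (3) and*
$$\mathbb E\big|L(X;\boldsymbol\tau^*(y))-L(X;\boldsymbol\tau^*(y'))\big|\le\kappa|y-y'|.\tag{8}$$

*Proof:* See Appendix B. ∎

The optimality equation in [1, Theorem 2] is (7) with $\rho=0$. It has no bounded solution for $\theta<\theta_0$, because (6) would give $\inf_{\mathcal Y}R\ge(\theta_0-\theta)\tau_{\min}+\inf_{\mathcal Y}R$. All its bounded solutions are therefore convex. In particular, the nonconvex example reported in [1, Fig. 4] cannot be an exact solution.

## V. Age-minimal CPU Scheduling Algorithm

The optimal policy is found by three nested loops: bisection on $\lambda$, bisection on $\theta$, and value iteration. By Lemma 3 in Appendix A, a value iteration step on $\mathcal R$ needs only convex minimizations over $\boldsymbol\tau$ and the root of one increasing scalar function.

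### A. Dinkelbach Variable Update

**Proposition 1.** *Under Assumption 1, for each $\lambda\ge0$, the constant $\rho$ is continuous and strictly decreasing in $\theta\ge\theta_0(\lambda)$, and it has a zero $\theta(\lambda)$.*

*Proof:* See Appendix C. ∎

Let $\pi_\lambda$ be the policy of Theorem 2 at $\theta=\theta(\lambda)$. Write $\Delta_\lambda$ and $P_\lambda$ for its AoI and power.

### B. Dual Update

**Proposition 2.** *Under Assumption 1, $\Delta_\lambda$ and $P_\lambda$ do not depend on the initial state, and*
$$\Delta_\lambda+\lambda P_\lambda=\theta(\lambda)\le\Delta(\pi)+\lambda P(\pi)\qquad\text{for all }\pi\in\Pi.\tag{9}$$
*The power $P_\lambda$ is continuous and nonincreasing on $[0,\infty)$, and $P_\lambda\le\bar P$ for all large $\lambda$.*

*Proof:* See Appendix C. ∎

Since $P_\lambda$ cannot jump over the budget, no randomization is needed. The policy of Theorem 1 is $\pi_{\lambda^*}$, where $\lambda^*=\min\{\lambda\ge0:P_\lambda\le\bar P\}$.

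### C. Convergence Guarantee

The iterates drift by about $\rho$ per step, so we measure convergence up to additive constants.

**Theorem 3 (Geometric Convergence).** *Under the hypotheses of Theorem 2, let $R^0=0$ and $R^{m+1}=\mathbb TR^m$. For $m\ge1$,*
$$\operatorname{Lip}(R^m-R^*)\le\theta\kappa^{m-1},\qquad|R^{m+1}(0)-R^m(0)-\rho|\le\theta^2\kappa^{m-1}.$$
*The policy attaining $\mathbb TR^m$ has a waiting threshold $\hat y_m$ and batch times $\boldsymbol\tau^m(y)$ with*
$$\max\Big\{|\hat y_m-\hat y|,\ \sup_y\mathbb E\big|L(X;\boldsymbol\tau^m(y))-L(X;\boldsymbol\tau^*(y))\big|\Big\}\le\frac{\theta\kappa^m}{1-\kappa}.$$
*For any initial function $S$ bounded on $\mathcal Y$, convex or not, $\operatorname{Lip}(\mathbb T^mS-R^*)\le\theta\kappa^{m-3}$ for $m\ge3$.*

*Proof:* See Appendix B. ∎

## VI. Analysis

### A. Structure of the Optimal Policy for PTS and UTS

Parts (b) and (c) below are Propositions 1 and 3 of [1], now without their convexity hypothesis.

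**Corollary 1.** *Under Assumption 1, the policy $\pi^*$ has the following properties.*

*(a) Each service time $L(x;\boldsymbol\tau^*(y))$ is nonincreasing in $y$.*

*(b) In PTS, $\frac{x}{x'}\tau_x^*(y)\le\tau_{x'}^*(y)\le\tau_x^*(y)$ for $x\le x'$.*

*(c) In UTS, $\tau_{x'}^*(y)\le\tau_x^*(y)$ for $x\le x'$.*

*Proof:* See Appendix E. ∎

### B. Quantized Policies

An *$h$-table* is a stationary deterministic policy whose action $(z,\boldsymbol\tau)$ is constant on each cell $[(q-1)h,qh)$, $q=1,2,\dots$. This is the quantization behind [1, Theorem 1], which gives no error rate.

**Corollary 2.** *Under Assumption 1, fix $h>0$ and an initial state. There is a policy that draws one of at most two $h$-tables at time zero, uses it forever, and satisfies*
$$P(\pi)\le\bar P,\qquad\Delta(\pi)\le\gamma^*+\frac{h^2}{4\mu\tau_{\min}}.$$

*Proof:* See Appendix E. ∎

### C. Special Case: No Speed Limits

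**Proposition 3.** *Let $\varepsilon(\tau)=\tau^{-2/(\alpha-1)}$ and $I=\mathcal Y=(0,\infty)$. For every $\bar P>0$, some policy satisfying (3) with $\kappa=1/(\alpha+1)$ is optimal for Problem (2) from every initial state.*

*Proof:* See Appendix F. ∎

### D. Discussion: Sharpness

**Proposition 4.**

*(a) Let $\varepsilon(\tau)=\tau^{-2/(\alpha-1)}$, $\lambda>0$ and $\theta=\theta_0$, and suppose the minimizer in (5) is interior to $I$. Then $1/(\alpha+1)$ is the least $k$ such that $\operatorname{Lip}(\mathbb TR-\mathbb TS)\le k\operatorname{Lip}(R-S)$ for all $R,S\in\mathcal R$.*

*(b) For each $\kappa\ge1$, some instance meets all other requirements of Assumption 1, including (1), yet no stationary deterministic policy has property (b) of Theorem 1. If $\kappa>1$, no continuous stationary deterministic policy has property (a) in this instance.*

*Proof:* See Appendix G. ∎

## VII. Conclusions

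Under a curvature condition that covers the CMOS power model, age-minimal CPU scheduling has an exactly optimal deterministic policy, unique in long-run mean square. The same condition gives a convex value function, geometric convergence of value iteration and a quadratic quantization bound. The proofs use independent task sizes and an interval of speeds. Correlated tasks and processors with finitely many speeds remain to be studied.

## Appendix A: Properties of the Bellman Operator

Fix $\lambda\ge0$ and $\theta\ge\theta_0$. Assumption 1 implies $\varepsilon''>0$. For $\lambda>0$ and $R\in\mathcal R$, strict convexity therefore makes the following minimizers unique:
$$t(s)=\arg\min_{\tau\in I}\{s\tau+\lambda\varepsilon(\tau)\},\qquad\boldsymbol\tau_R(u)=\arg\min_{\boldsymbol\tau}Q_R(u,\boldsymbol\tau).$$
For $\lambda=0$, choose the minimizers $t\equiv\tau_{\min}$ and $\boldsymbol\tau_R\equiv(\tau_{\min},\dots,\tau_{\min})$. The function $t$ is nonincreasing. We write $V_0$ for $V_R$ with $R=0$.

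**Lemma 1.** *There is $u_0\ge0$ such that $\theta_0=u_0+\mu t(u_0)$, the function $\mu t$ is $\kappa$-Lipschitz on $[u_0,\infty)$, and*
$$V_0(u)-V_0(u_0)\ge\frac{(1-\kappa)u}{2u_0}(u_0-u)^2\qquad\text{for }0\le u<u_0.\tag{10}$$

*Proof:* For $\lambda=0$, take $u_0=0$. Now let $\lambda>0$, and put $e(s)=\lambda\mu\,\varepsilon(t(s))$ for $s>0$.

The function $t$ is continuous and piecewise $C^1$. Where $t(s)$ is interior to $I$, we have $s=-\lambda\varepsilon'(t)$ and $-t'=1/(\lambda\varepsilon''(t))$. On the other pieces $t$ is constant. Hence, apart from at most two points, (1) gives
$$-\mu t'(s)\le\frac{2\kappa\,e(s)}{s^2},\qquad e'(s)=-\mu s\,t'(s)\le\frac{2\kappa\,e(s)}s.\tag{11}$$
Thus $e(s)s^{-2\kappa}$ is nonincreasing. Since $\kappa<1$, the ratio $e(s)/s^2$ decreases strictly from $\infty$ to $0$. Define $u_0$ by $e(u_0)=u_0^2/2$. For $s\ge u_0$, (11) gives $-\mu t'(s)\le\kappa$.

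Next, $V_0(u)=u(\phi(u)-\theta)$ for $u>0$, where
$$\phi(u)=\min_{\tau\in I}\Big\{\frac u2+\mu\tau+\frac{\lambda\mu\varepsilon(\tau)}u\Big\}=\frac u2+\mu t(u)+\frac{e(u)}u,\qquad\phi'(u)=\frac12-\frac{e(u)}{u^2}.$$
So $\phi$ is minimized at $u_0$, with value $u_0+\mu t(u_0)$. Minimizing over $u$ before $\tau$ shows that this value is $\theta_0$.

For $s\le u_0$,
$$\frac{2e(s)}{s^2}\ge\Big(\frac{u_0}s\Big)^{2-2\kappa}\ge1+2(1-\kappa)\ln\frac{u_0}s\ge1+2(1-\kappa)\Big(1-\frac s{u_0}\Big).$$
Integrating $-\phi'$ over $[u,u_0]$ gives $\phi(u)-\theta_0\ge(1-\kappa)(u_0-u)^2/(2u_0)$. Finally,
$$V_0(u)-V_0(u_0)=u(\phi(u)-\theta_0)+(\theta-\theta_0)(u_0-u).$$
This proves (10) for $u>0$, and the case $u=0$ follows by continuity. ∎

Write $R\preceq S$ if $S-R$ is nondecreasing.

**Lemma 2.**

*(a) If $R\preceq S$ and both are bounded below, then $V_S\preceq V_R$ and $\mathbb TS\preceq\mathbb TR$.*

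*(b) If $R,S\in\mathcal R$ and $u+R'\le v+S'$ everywhere, then $L(x;\boldsymbol\tau_S(v))\le L(x;\boldsymbol\tau_R(u))$ for every $x$.*

*Proof:* Given $\boldsymbol\tau$ and $\boldsymbol\sigma$, define $\boldsymbol\tau^\vee$ and $\boldsymbol\tau^\wedge$ by
$$L(x;\boldsymbol\tau^\vee)=\max\{L(x;\boldsymbol\tau),L(x;\boldsymbol\sigma)\},\qquad L(x;\boldsymbol\tau^\wedge)=\min\{L(x;\boldsymbol\tau),L(x;\boldsymbol\sigma)\}.$$
The numbers $\tau_x^\vee$ and $\tau_x^\wedge$ have sum $\tau_x+\sigma_x$ and lie between $\tau_x$ and $\sigma_x$. This is immediate for PTS. For UTS it holds because $\max(l+\tau_x,l'+\sigma_x)-\max(l,l')$ lies between $\tau_x$ and $\sigma_x$ for any $l,l'$. Both vectors are therefore feasible, and convexity of $\varepsilon$ gives
$$\bar W(\boldsymbol\tau^\vee)+\bar W(\boldsymbol\tau^\wedge)\le\bar W(\boldsymbol\tau)+\bar W(\boldsymbol\sigma).\tag{12}$$
Also, for any functions $A\preceq B$,
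$$A(\max(l,l'))+B(\min(l,l'))\le A(l)+B(l').\tag{13}$$

(a) Let $u<v$, $l=L(X;\boldsymbol\tau)$ and $l'=L(X;\boldsymbol\sigma)$. Apply (13) to $R\preceq S$. Apply it again, with $l$ and $l'$ exchanged, to the linear functions of slopes $u$ and $v$. Taking expectations and using (12),
$$Q_R(u,\boldsymbol\tau^\vee)+Q_S(v,\boldsymbol\tau^\wedge)\le Q_R(v,\boldsymbol\tau)+Q_S(u,\boldsymbol\sigma).$$
Taking infima gives $V_S(v)-V_S(u)\le V_R(v)-V_R(u)$. The claim for $\mathbb T$ follows from the identity
$$\mathbb TR(y')-\mathbb TR(y)=\Big[\sup_{y\le u\le y'}\ \inf_{v\ge y'}\big(V_R(v)-V_R(u)\big)\Big]^+,\qquad y<y'.$$

(b) The case $\lambda=0$ is trivial. Otherwise take $\boldsymbol\tau=\boldsymbol\tau_R(u)$, $\boldsymbol\sigma=\boldsymbol\tau_S(v)$, $A(l)=ul+R(l)$ and $B(l)=vl+S(l)$. By (12) and (13),
$$Q_R(u,\boldsymbol\tau^\vee)+Q_S(v,\boldsymbol\tau^\wedge)\le V_R(u)+V_S(v).$$
So $\boldsymbol\tau^\vee$ minimizes $Q_R(u,\cdot)$, and uniqueness gives $\boldsymbol\tau^\vee=\boldsymbol\tau$. ∎

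For $R\in\mathcal R$ we have $0\preceq R$, and hence $V_R\preceq V_0$. Combining this with (10),
$$V_R(u)-V_R(u_0)\ge\frac{(1-\kappa)u}{2u_0}(u_0-u)^2\qquad\text{for }0\le u<u_0.\tag{14}$$

**Lemma 3.** *Let $R,S\in\mathcal R$ and $u,v\ge u_0$.*

*(a) We have $\mathbb E|L(X;\boldsymbol\tau_R(u))-L(X;\boldsymbol\tau_R(v))|\le\kappa|u-v|$ and $\|\boldsymbol\tau_R(u)-\boldsymbol\tau_R(v)\|\le2\kappa|u-v|$.*

*(b) On $[u_0,\infty)$, $V_R'(u)=u+\bar L(\boldsymbol\tau_R(u))-\theta$. This derivative has difference quotients in $[1-\kappa,1]$ and a unique zero $y_R\in[u_0,\theta]$. Moreover, $\mathbb TR(y)=V_R(\max(y,y_R))$ and $\mathbb TR\in\mathcal R$.*

*(c) Both $\mathbb E|L(X;\boldsymbol\tau_R(u))-L(X;\boldsymbol\tau_S(u))|$ and $\operatorname{Lip}(\mathbb TR-\mathbb TS)$ are at most $\min\{\theta,\ \kappa\operatorname{Lip}(R-S)\}$.*

*Proof:* (a) We have $\partial Q_R/\partial\tau_x=w_x\big(u+\psi_x+\lambda\varepsilon'(\tau_x)\big)$, where
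$$\psi_x=\begin{cases}R'(x\tau_x),&\text{(PTS)}\\ \mathbb E[R'(L(X;\boldsymbol\tau))\mid X\ge x],&\text{(UTS).}\end{cases}$$
Let $\psi_x(u)\ge0$ be its value at $\boldsymbol\tau_R(u)$. The first-order condition on $I$, including at the endpoints, is
$$\tau_{R,x}(u)=t(u+\psi_x(u)).\tag{15}$$
In particular, every coordinate is at most $t(u_0)$, and $\bar L(\boldsymbol\tau_R(u))\le\mu t(u_0)\le\theta$.

Let $u<v$. By Lemma 2(b), every service time at $v$ is at most the corresponding one at $u$. Since $R'$ is nondecreasing, $\psi_x(v)\le\psi_x(u)$. By Lemma 1,
$$\tau_{R,x}(v)\ge t(v+\psi_x(u))\ge\tau_{R,x}(u)-\frac\kappa\mu(v-u).$$
Thus $d_x=\tau_{R,x}(u)-\tau_{R,x}(v)$ satisfies $\sum_xw_x[d_x]^+\le\kappa(v-u)$. Because the service times are ordered, the expectation in (a) equals $\sum_xw_xd_x$, which gives the first bound. This sum is nonnegative, so $\sum_xw_x|d_x|\le2\sum_xw_x[d_x]^+$, which gives the second.

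(b) The function $V_R(u)-u^2/2+\theta u$ is a minimum of affine functions of $u$. It is therefore concave, with supergradient $\bar L(\boldsymbol\tau_R(u))$. On $[u_0,\infty)$ this supergradient is nonincreasing and $\kappa$-Lipschitz, so it is the derivative. This proves the formula and the bounds on difference quotients.

We have $V_R'(u_0)\le u_0+\mu t(u_0)-\theta\le0$ and $V_R'(\theta)>0$, so the zero $y_R$ exists and is unique. By (14), no $u<u_0$ improves on $u_0$. Hence $\mathbb TR(y)=V_R(\max(y,y_R))$, and
$$(\mathbb TR)'(y)=\big[V_R'(\max(y,u_0))\big]^+.\tag{16}$$
This derivative is continuous, nonnegative and nondecreasing.

(c) All coordinates lie in $(0,t(u_0)]$, so the expectation is at most $\mu t(u_0)\le\theta$. Now suppose $\delta=\operatorname{Lip}(R-S)<\infty$, and choose $H\in\mathcal R$ with $H'=\min(R',S')$. Both $R'$ and $S'$ lie between $H'$ and $H'+\delta$. By Lemma 2(b), both $L(x;\boldsymbol\tau_R(u))$ and $L(x;\boldsymbol\tau_S(u))$ lie in the interval
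$$\big[L(x;\boldsymbol\tau_H(u+\delta)),\ L(x;\boldsymbol\tau_H(u))\big].$$
By (a), its expected length is at most $\kappa\delta$. The same two bounds then hold for $|V_R'(u)-V_S'(u)|$, and (16) completes the proof. ∎

## Appendix B: Proof of Theorems 2 and 3

*Existence and convexity.* By Lemma 3, $R^m=\mathbb T^m0$ belongs to $\mathcal R$, and
$$\operatorname{Lip}(R^{m+1}-R^m)\le\theta\kappa^{m-1},\qquad m\ge1.\tag{17}$$
So the derivatives $(R^m)'$ converge uniformly on $[0,\infty)$ to the derivative of some $R^*\in\mathcal R$ with $R^*(0)=0$. Lemma 3(c) gives $\operatorname{Lip}(\mathbb TR^*-R^*)=0$, which is (7).

Put $\hat y=y_{R^*}$. For all $y\ge0$, define
$$u^*(y)=\max(y,\hat y),\qquad z^*(y)=u^*(y)-y,\qquad\boldsymbol\tau^*(y)=\boldsymbol\tau_{R^*}(u^*(y)).$$
Theorem 2(b), (3) and (8) follow from Lemma 3(a) and (b).

*Convergence from zero.* Up to a constant, $R^*$ equals $\mathbb T^mR^*$. Lemma 3(c) therefore gives $\operatorname{Lip}(R^m-R^*)\le\delta$, where $\delta=\theta\kappa^{m-1}$.

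Let $S=R^m-R^m(0)$. Then $R^{m+1}(0)-R^m(0)=\min Q_S$ and $\rho=\min Q_{R^*}$. We have $|Q_S-Q_{R^*}|\le\delta\bar L(\boldsymbol\tau)$, and each minimum is attained at a point with $\bar L\le\theta$. The two minima thus differ by at most $\delta\theta$.

By Lemma 3(c), $|V_{R^m}'-V_{R^*}'|\le\kappa\delta$ on $[u_0,\infty)$. Lemma 3(b) then gives $|\hat y_m-\hat y|\le\kappa\delta/(1-\kappa)$. By Lemma 3(a) and (c), the expected difference of service times is at most $\kappa\delta+\kappa|\hat y_m-\hat y|\le\kappa\delta/(1-\kappa)$.

*Arbitrary initial functions.* Let $S$ be bounded on $\mathcal Y$. Every image under $\mathbb T$ is nondecreasing, so $0\preceq\mathbb TS$ and $0\preceq\mathbb T^2S$. By Lemma 2(a),
$$0\preceq\mathbb T^2S\preceq\mathbb T0.$$
Applying $\mathbb T^{m-2}$ shows that $\mathbb T^mS$ lies between $R^{m-2}$ and $R^{m-1}$ in the order $\preceq$. Taking $S=R^*$ shows that $R^*$ does too. By (17), $\operatorname{Lip}(\mathbb T^mS-R^*)\le\theta\kappa^{m-3}$ for $m\ge3$. This completes the proof of Theorem 3.

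If $\tilde\rho+S=\mathbb TS$ on $\mathcal Y$, then $\mathbb T^mS=S+m\tilde\rho$ there. Hence $S-R^*$ is constant on $\mathcal Y$ and $\tilde\rho=\rho$. This proves Theorem 2(a).

*Uniqueness of the action.* For $y\in\mathcal Y$ and $u\ge y$, define the gap
$$g(y,u,\boldsymbol\tau)=Q_{R^*}(u,\boldsymbol\tau)-\mathbb TR^*(y).$$
We prove the stronger statement that, for some $c>0$ independent of $(y,u,\boldsymbol\tau)$,
$$g(y,u,\boldsymbol\tau)\ge c\big(|u-u^*(y)|^2+\|\boldsymbol\tau-\boldsymbol\tau^*(y)\|^2\big).\tag{18}$$

Drop the argument $y$ and the subscript $R^*$. We have $g\ge V(u)-V(u^*)$. If $u\ge u_0$, Lemma 3(b) gives $g\ge\frac{1-\kappa}2(u-u^*)^2$. If $u<u_0$, then $u\ge\tau_{\min}$ and $u^*=\hat y$, so (14) and Lemma 3(b) give
$$g\ge\frac{1-\kappa}2\Big[\frac{\tau_{\min}}{u_0}(u_0-u)^2+(\hat y-u_0)^2\Big]\ge\frac{(1-\kappa)\tau_{\min}}{4u_0}(u-u^*)^2.$$

Let $D=\|\boldsymbol\tau-\boldsymbol\tau^*\|$. There is a constant $c_1>0$ with $Q(u^*,\boldsymbol\tau)-Q(u^*,\boldsymbol\tau^*)\ge c_1D^2$. For $\lambda>0$ this follows from strong convexity, since $\min_I\varepsilon''>0$. For $\lambda=0$ the left side is at least $\tau_{\min}D$, and $D\le\mu\tau_{\max}$. Therefore
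$$c_1D^2\le Q(u,\boldsymbol\tau)-Q(u,\boldsymbol\tau^*)+(u^*-u)\big(\bar L(\boldsymbol\tau)-\bar L(\boldsymbol\tau^*)\big)\le g+|u-u^*|D.$$
It follows that $c_1D^2\le2g+|u-u^*|^2/c_1$. This proves (18), and with it Theorem 2(c). ∎

## Appendix C: Proof of Propositions 1 and 2

For $\pi\in\Pi$, put $g_n=g(Y_n,U_n,\boldsymbol\tau_n)\ge0$. Equation (7) gives the telescoping identity
$$\sum_{n\le N}\mathbb E[G(U_n,\boldsymbol\tau_n)]=N\rho+\sum_{n\le N}\mathbb E[g_n]+R^*(Y_1)-\mathbb E[R^*(Y_{N+1})].\tag{19}$$
The last two terms are bounded.

Under the policy of Theorem 2, $g_n=0$. By (8), its transition kernel contracts the Wasserstein-1 distance between probability measures on $\mathcal Y$ by the factor $\kappa$. By the contraction mapping theorem, the law of $Y_n$ converges to a limit independent of $Y_1$. The policy is continuous, so the expected age cost, energy and length of an epoch converge too. The limiting mean length $\bar U$ satisfies
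$$\tau_{\min}\le\bar U\le\max(\theta,b\tau_{\max}).\tag{20}$$

*Proposition 1.* Fix $\lambda$ and let $\theta,\theta'\ge\theta_0$. Insert the minimizing policy for $\theta$ into identity (19) for $\theta'$, and divide by $N$. In the limit,
$$\rho(\theta')\le\rho(\theta)-(\theta'-\theta)\bar U(\theta).\tag{21}$$
The same holds with $\theta$ and $\theta'$ exchanged. So $\rho$ is locally Lipschitz, strictly decreasing, and tends to $-\infty$. By (6) and (19), $\rho(\theta_0)\ge0$. Hence $\rho$ has a zero.

*Proof of (9).* Take $\theta=\theta(\lambda)$ and divide (19) by $T_N\ge N\tau_{\min}$. This gives
$$\Delta(\pi)+\lambda P(\pi)\ge\theta(\lambda)+\limsup_{N\to\infty}\frac{\sum_{n\le N}\mathbb E[g_n]}{T_N}.\tag{22}$$
For $\pi_\lambda$, the limits exist and $g_n=0$, so the left side equals $\theta(\lambda)$.

*Monotonicity of the power.* Fix $\lambda$. Run $\pi_{\lambda'}$, and measure its gaps $g_n$ with the parameters $(\lambda,\theta(\lambda))$. By (19), their long-run mean is
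$$\bar g=\bar U_{\lambda'}\big(\Delta_{\lambda'}+\lambda P_{\lambda'}-\Delta_\lambda-\lambda P_\lambda\big),$$
where $\bar U_{\lambda'}$ is the mean epoch length of $\pi_{\lambda'}$. By (9), $\theta(\lambda')=\Delta_{\lambda'}+\lambda'P_{\lambda'}\le\Delta_\lambda+\lambda'P_\lambda$. Hence
$$0\le\bar g\le\bar U_{\lambda'}(\lambda-\lambda')(P_{\lambda'}-P_\lambda).\tag{23}$$
So $P_\lambda$ is nonincreasing. The bound on $\theta(\lambda')$ and (20) also show that $\bar U_{\lambda'}$ is bounded for $|\lambda'-\lambda|\le1$.

*Continuity of the power.* Let $Y_n$ be the chain under $\pi_{\lambda'}$, and let $Y_n^*$ be the chain under $\pi_\lambda=(z^*,\boldsymbol\tau^*)$. Give them the same initial state and the same task sizes. Put
$$a_n=\mathbb E\big[|U_n-u^*(Y_n)|+\|\boldsymbol\tau_n-\boldsymbol\tau^*(Y_n)\|\big].$$
By (18) and the Cauchy–Schwarz inequality, $\limsup_N\frac1N\sum_{n\le N}a_n\le\sqrt{2\bar g/c}$. By (8),
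$$\mathbb E|Y_{n+1}-Y_{n+1}^*|\le a_n+\kappa\,\mathbb E|Y_n-Y_n^*|,$$
so $\sum_{n\le N}\mathbb E|Y_n-Y_n^*|\le(1-\kappa)^{-1}\sum_{n\le N}a_n$.

The maps $u^*$, $\boldsymbol\tau^*$ and $\bar W$ are Lipschitz. Thus the mean epoch lengths of the two policies differ by $O(\sqrt{\bar g})$, and so do their mean energies. Since epoch lengths are at least $\tau_{\min}$, we obtain $|P_{\lambda'}-P_\lambda|\le C\sqrt{\bar g}$, with $C$ independent of $\lambda'$. Combining this with (23),
$$|P_{\lambda'}-P_\lambda|\le C^2\bar U_{\lambda'}|\lambda'-\lambda|.$$
This proves continuity at every $\lambda\ge0$.

*Large $\lambda$.* A constant speed with a long constant wait has power at most $\bar P/2$ and some finite AoI $\Delta_c$. By (9),
$$\lambda P_\lambda\le\theta(\lambda)\le\Delta_c+\lambda\bar P/2.\tag{24}$$
Hence $P_\lambda\le\bar P$ for $\lambda\ge2\Delta_c/\bar P$. ∎

## Appendix D: Proof of Theorem 1

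By Proposition 2, $\lambda^*=\min\{\lambda\ge0:P_\lambda\le\bar P\}$ exists, and either $\lambda^*=0$ or $P_{\lambda^*}=\bar P$. Let $\pi^*=\pi_{\lambda^*}$. This policy satisfies (3). From every initial state it is feasible and has AoI $\theta(\lambda^*)-\lambda^*\bar P$. By (9), every feasible $\pi$ satisfies
$$\Delta(\pi)\ge\theta(\lambda^*)-\lambda^*P(\pi)\ge\theta(\lambda^*)-\lambda^*\bar P.$$
This proves (a).

If $\pi$ is optimal, then $\Delta(\pi)+\lambda^*P(\pi)\le\theta(\lambda^*)$. So (22) gives $\sum_{n\le N}\mathbb E[g_n]=o(T_N)$. By (18),
$$U_n\le\max(\hat y,b\tau_{\max})+1+g_n/c.$$
Hence $T_N\le O(N)+o(T_N)$, which means $T_N=O(N)$. Therefore $\sum_{n\le N}\mathbb E[g_n]=o(N)$, and (18) gives (4). ∎

## Appendix E: Proof of Corollaries 1 and 2

*Corollary 1.* Part (a) follows from Lemma 2(b). For (b) and (c) we use the argument of [1], with (15) and the convexity of $R^*$.

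In PTS, suppose $x\le x'$ and $x\tau_x^*>x'\tau_{x'}^*$. Then $\psi_x\ge\psi_{x'}$, so $\tau_x^*\le\tau_{x'}^*$, which is a contradiction. Hence $x\tau_x^*\le x'\tau_{x'}^*$. This gives $\psi_x\le\psi_{x'}$, and so $\tau_x^*\ge\tau_{x'}^*$.

In UTS, $(R^*)'(L(k;\boldsymbol\tau^*))$ is nondecreasing in $k$. Its conditional mean $\psi_x$ given $X\ge x$ is therefore nondecreasing in $x$, and (15) gives (c).

*Corollary 2.* For each $\lambda$, form the table that uses the action of $\pi_\lambda$ at the midpoint $y'$ of the cell containing $y$. Then $u-u^*(y')=y-y'$. The function $Q_{R^*}$ is quadratic in $u$, and $\rho=0$. Lemma 3(b) and the convexity of $R^*$ give
$$Q_{R^*}(u,\boldsymbol\tau^*(y'))=R^*(y')+(R^*)'(y')(y-y')+\tfrac12(y-y')^2\le R^*(y)+\frac{h^2}8.$$
Thus $g_n\le h^2/8$.

Under a table the chain has finitely many states, so its long-run averages exist. Also $\mathbb E[U_n]\ge\mu\tau_{\min}$ for $n\ge2$. Put $\delta=h^2/(8\mu\tau_{\min})$. By (19) and (9), the AoI and power of the table satisfy
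$$\tilde\Delta_\lambda+\lambda\tilde P_\lambda\le\theta(\lambda)+\delta\le\gamma^*+\lambda\bar P+\delta.\tag{25}$$

If $\tilde P_0\le\bar P$, use the table for $\lambda=0$. Otherwise, (24) and (25) show that $\tilde P_\lambda\le\bar P$ for large $\lambda$. Bisection then yields $\lambda_-$ and $\lambda_+$ with
$$|\lambda_+-\lambda_-|\le\delta/\bar P,\qquad\tilde P_{\lambda_-}>\bar P\ge\tilde P_{\lambda_+}.$$
Choose $s\in[0,1]$ with $s\tilde P_{\lambda_-}+(1-s)\tilde P_{\lambda_+}=\bar P$. Draw the two tables with probabilities that make their shares of expected time $s$ and $1-s$. The power is then $\bar P$. By (25), the AoI is at most
$$\gamma^*+\delta+(\lambda_+-\lambda_-)(1-s)(\bar P-\tilde P_{\lambda_+})\le\gamma^*+2\delta.\qquad∎$$

## Appendix F: Proof of Proposition 3

Let $p=2/(\alpha-1)$, and restrict to $\lambda>0$ and $u>0$. For $R\in\mathcal R$, the function $Q_R(u,\cdot)$ is strictly convex and tends to infinity as any coordinate tends to $0$ or $\infty$. So $t$ and $\boldsymbol\tau_R$ are well defined. Appendix A and the construction of $R^*$ in Appendix B apply unchanged. By Lemma 3(c), $R^*$ is the only normalized solution of (7) in $\mathcal R$.

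By (15), the minimizing policy keeps the state in $[0,M]$ for any $M\ge\max(Y_1,b\,t(u_0))$. On this interval $\boldsymbol\tau^*$ is continuous and positive. The convergence argument of Appendix C therefore applies to this policy, with $0<\bar U\le\max(\theta,b\,t(u_0))$. Inequality (21) again gives a zero $\theta(\lambda)$ of $\rho$, and $\Delta_\lambda+\lambda P_\lambda=\theta(\lambda)$.

Multiply all times and $\theta$ by $s>0$, multiply $\lambda$ by $s^{p+2}$, and replace $R^*(y)$ by $s^2R^*(y/s)$. This preserves (7) with $\rho=0$. Hence $P_{s^{p+2}\lambda}=s^{-(p+1)}P_\lambda$, so we can choose $\lambda$ with $P_\lambda=\bar P$.

It remains to bound the AoI of an arbitrary feasible $\pi$, whose states may be unbounded. The function $V_{R^*}-V_0$ is nonincreasing by Lemma 2(a). It is bounded above near $u=0$, because $V_0\ge-\theta^2/2$ and $V_{R^*}(u)\le Q_{R^*}(u,(1,\dots,1))$. So for some constant $C$ and all $u\ge y$,
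$$G(u,\boldsymbol\tau)\ge V_0(u)\ge V_{R^*}(u)-C\ge R^*(y)-C.$$
Use this for epoch $N$, and use (19) for the first $N-1$ epochs. The terms $\mathbb E[R^*(Y_n)]$ are finite because $0\le R^*(y)\le y^2/2$. We obtain $\sum_{n\le N}\mathbb E[G(U_n,\boldsymbol\tau_n)]\ge-C$.

Finally, $T_N\to\infty$. Otherwise $\mathbb E[\bar L(\boldsymbol\tau_n)]=\mathbb E[Y_{n+1}]\to0$, and Jensen's inequality gives $\mathbb E[\bar W(\boldsymbol\tau_n)]\to\infty$, contradicting feasibility. Dividing by $T_N$ gives $\Delta(\pi)\ge\theta(\lambda)-\lambda\bar P=\Delta_\lambda$. ∎

## Appendix G: Proof of Proposition 4

(a) Lemma 3(c) shows that $k=\kappa=1/(\alpha+1)$ works. The minimizer in (5) is $t(u_0)$, so $t$ is interior to $I$ near $u_0$. There (11) holds with equality, and $-\mu t'(u_0)=\kappa$.

Take $R=0$ and $S(l)=\delta l$. For $y>u_0$ and small $\delta>0$, (15) and (16) give
$$(\mathbb TR)'(y)-(\mathbb TS)'(y)=\mu\big(t(y)-t(y+\delta)\big).$$
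Divide by $\delta=\operatorname{Lip}(R-S)$, let $\delta\downarrow0$, and then let $y\downarrow u_0$. The ratio tends to $\kappa$.

(b) Take $b=1$, $I=[1,2]$ and $\varepsilon(\tau)=(4-\tau)^r$, where $r=2\kappa/(2\kappa-1)\in(1,2]$. Then (1) holds with equality.

Choose $\lambda>0$ so that $v(\tau)=\sqrt{2\lambda\varepsilon(\tau)}$ satisfies $v(1)-v(2)=1$, and set $\theta=1+v(1)=2+v(2)$. Since $v(1)/v(2)=(3/2)^{r/2}\le3/2$, we have $v(2)\ge2$. So the two actions $(u,\tau)=(v(i),i)$, $i=1,2$, are available in every state. The function $v$ is concave, so $\tau+v(\tau)\ge\theta$ on $I$, and
$$G(u,\tau)=\tfrac12\big(u-v(\tau)\big)^2+u\big(\tau+v(\tau)-\theta\big)\ge0.$$
Equality holds at the two actions. If $\kappa>1$, then $v$ is strictly concave and equality holds nowhere else.

Consider the policy that chooses between the two actions by a fair coin in each epoch, and let $\bar P$ be its power. This power lies strictly between $v(2)/(2\lambda)$ and $v(1)/(2\lambda)$, the powers of the two actions used alone. The policy has AoI $\theta-\lambda\bar P$, which is optimal because $G\ge0$. Its choice $\tau_n$ is independent of $Y_n$, so $\mathbb E|\tau_n-\tau^*(Y_n)|^2\ge1/4$ for every function $\tau^*$. Thus (4) fails for every candidate $\pi^*$.

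Now let $\kappa>1$. The map $\tau:[1,2]\to[1,2]$ of a continuous stationary deterministic policy has a fixed point. Started there, the policy repeats a single action. If it were optimal, then
$$\theta\le\Delta(\pi)+\lambda P(\pi)=\theta+\lambda\big(P(\pi)-\bar P\big)\le\theta.$$
That action would therefore have $G=0$ and power exactly $\bar P$. Neither of the two actions with $G=0$ has this power. ∎
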